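# Critical Proximal Penalties for Variance Reduced Local Updates: λ/2 for SVRG and ηL²/2 for SARAH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Federated Learning (FL) algorithm FedProxVR, a device runs SVRG or SARAH on its loss plus a proximal penalty centered at the snapshot. The existing analysis requires the penalty μ to exceed the non-convexity λ, and it also caps the number of local iterations. We ask how much penalty is needed to remove the cap, and where the cap lies when less is used. For a single device with L-smooth samples and step size η → 0, the critical penalty is asymptotic to ηL²/2 for SARAH, whatever the value of λ, and tends to λ/2 for SVRG. Both constants are sharp, and neither estimator needs a convex local problem. We also determine, up to universal constants, the whole region of convergence of each estimator in terms of the penalty, non-convexity, step size, batch size and number of local iterations.

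## KEYWORDS

Federated Learning, Variance Reduction, Proximal Methods, Non-convex Optimization

## 1 INTRODUCTION

FL saves communication by letting devices compute for a long time between messages. It is therefore important to know when more local computation is harmless. A common safeguard is a quadratic penalty that ties the local model to the last global model [13].

Dinh et al. [8] combined this penalty with the estimators SVRG [11] and SARAH [15]. In their algorithm, FedProxVR, the center of the penalty is also the point where the full gradient is computed. Gradient noise arises only by moving away from that point, and the penalty resists exactly this movement. Their analysis uses the penalty to make the local problem strongly convex (μ > λ), and controls the noise separately by an upper bound on the number τ of local iterations. They also point out the absence of a theoretical comparison between the two estimators [8, Remark 1].

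This leads to our question: *how much penalty makes arbitrarily many local iterations safe?* Our contributions are as follows.

- We prove descent inequalities for the local model update that remain valid when the penalized problem is non-convex.
- We find the *critical penalty* of each estimator with its sharp leading constant. SARAH needs only a penalty proportional to the step size. SVRG needs half of the convexifying penalty, however small the step size is.
- We characterize the *region of convergence* for all parameter values, up to universal constants. In particular, a penalty well below λ raises SVRG's cap at most linearly and never removes it.

The descent inequalities hold for each device of any federation. The thresholds concern a single device, which separates the effect of the estimator from those of heterogeneity and model averaging.

Sections 2 and 3 cover earlier work and the model. Section 4 states the results, whose proofs are in the Appendix.

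## 2 RELATED WORKS

Write the step size as $\eta=1/(\beta L)$ and the batch size as $b$. Without a penalty, the known sufficient conditions for non-convex losses are $\tau\lesssim\sqrt b\,\beta^{3/2}$ for SVRG [2, 18] and $\tau\lesssim b\beta^2$ for SARAH [16]. Natasha [1] benefits from $\lambda\ll L$ by adding to SVRG a penalty of order λ that is re-centered several times per epoch. Other proximal schemes make the subproblem strongly convex [5, 8, 13, 21]. A step size of order $(\mu-\lambda)/L^2$ is then known to tolerate non-convex samples [19]. We know of no necessary and sufficient condition covering $0<\mu<\lambda$. Oracle lower bounds [17, 23] constrain all algorithms at once and do not say when a particular one fails.

Several of our tools have precedents. Comparing an iterate with earlier iterates comes from last-iterate analysis [20, 22]. Drori and Shamir [9] use noise to keep SGD from decreasing the loss, and they extend the loss from the visited points. Activating coordinates one after another is standard in lower bounds [6]. Anisotropic noise is known to produce circulation in physics [10], and drift along manifolds of minimizers for SGD [7, 14]. We analyze such a drift with the perturbed test function method [12]. In our setting the noise cannot be chosen freely: it must come from differences of smooth sample gradients, it vanishes at every snapshot, and it must work against the penalty.

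## 3 SYSTEM MODEL

A device holds $D$ sample losses $f_i:\mathbb R^d\to\mathbb R$, and its loss is $F=\frac1D\sum_i f_i$. We omit the device index.

**Assumption 1.** *Each $f_i$ has an $L$-Lipschitz gradient, $F$ is bounded below, and for some $\lambda\in(0,L]$,*

$$F(w)+\langle\nabla F(w),w'-w\rangle\le F(w')+\tfrac\lambda2\|w-w'\|^2\qquad\forall w,w'.\tag{1}$$

These are the regularity conditions of [8]. Its heterogeneity condition holds trivially for one device. An *instance* consists of $d$, $D$, the losses, and a starting point $\bar w^{(0)}$. Its gap is $\Delta=F(\bar w^{(0)})-\inf F$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 4 ALGORITHM AND ANALYSIS

### 4.1 The Algorithm

Fix $\beta>3$, $\mu\ge0$ and integers $\tau,b\ge1$. Define the effective step size, the duration of a round, and the noise level by

$$h=\frac{\eta}{1+\eta\mu}=\frac1{\beta L+\mu},\qquad S=h\tau,\qquad q=\frac{hL^2}{b}.$$

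A round starts at the snapshot $w_0=\bar w^{(s)}$ and works on $J(w)=F(w)+\frac\mu2\|w-w_0\|^2$. In closed form, the proximal step of [8] is

$$w_{t+1}=w_t-h\big(v_t+\mu(w_t-w_0)\big).\tag{2}$$

Here $v_0=\nabla F(w_0)$, and for $t\ge1$,

$$v_t=\begin{cases}\nabla f_{I_t}(w_t)-\nabla f_{I_t}(w_{t-1})+v_{t-1}&\text{(SARAH)},\\ \nabla f_{I_t}(w_t)-\nabla f_{I_t}(w_0)+v_0&\text{(SVRG)}.\end{cases}$$

The function $f_{I_t}$ is the average of $b$ samples drawn independently and uniformly. The round returns $\bar w^{(s+1)}=w_{t'}$, with $t'$ uniform on $\{0,\dots,\tau\}$. For $b=1$ this is Algorithm 1 of [8] on one device.

Following [8], we measure convergence by a *federated factor*. Let Θ be the largest nonnegative number such that

$$\Theta\sum_{s=0}^{T-1}\mathbb E\|\nabla F(\bar w^{(s)})\|^2\le\Delta\tag{3}$$

for every $T$ and every instance satisfying Assumption 1. It depends on the estimator and on $(L,\lambda,\beta,b,\mu,\tau)$. A guarantee of order $\Delta/T$ exists if and only if $\Theta>0$.

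### 4.2 Convergence Analysis

Put

$$\omega=\frac{h(L+\mu)}2<\frac12,\qquad \mu_-=\frac{L}{2b(\beta+1)},\qquad\mu_+=\frac{L}{2b(\beta-1)}.$$

We begin with the local model update.

**Lemma 1.** *Every round satisfies $\mathbb E F(w_{t'})\le F(w_0)-\vartheta\|\nabla F(w_0)\|^2$, and hence $\Theta\ge\vartheta$, in the following cases.*

*a) For SARAH, $\vartheta=\omega h/2$ if $\mu\ge\mu_+$, and $\vartheta=h/8$ if $\mu+1/S\ge16q$.*

*b) For SVRG, $\vartheta=gh^2/20$ if*

$$g:=\max\Big\{\mu-\frac\lambda2-\min(q,\mu_+),\ \ \frac\mu2+\frac1{16S}-2q(1+\lambda S)\Big\}>0 .$$

**Remark 1.**

1. Part a) does not involve λ. The accumulated error of SARAH reduces to one inner product with the total displacement, and the penalty absorbs it.
2. The value λ/2 is the one in the classical energy estimate for the implicit Euler method. By (1), any stationary point $w$ of $J$ satisfies $F(w)\le F(w_0)-(\mu-\lambda/2)\|w-w_0\|^2$.

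The first theorem identifies the penalties that give a guarantee uniform in τ.

**Theorem 1.**

*a) For SARAH, $\inf_\tau\Theta>0$ if $\mu\ge\mu_+$. If $\mu\le\mu_-$, then $\Theta=0$ for all large τ.*

*b) For SVRG, $\inf_\tau\Theta>0$ if $\mu>\lambda/2+\mu_+$. If $\mu<\max(\lambda/2,\mu_-)$, then $\Theta\to0$ as $\tau\to\infty$.*

As $\eta\to0$, the critical penalty is therefore $(1+o(1))\,\eta L^2/(2b)$ for SARAH and $\lambda/2+O(\eta L^2/b)$ for SVRG. The second theorem treats every finite τ.

**Theorem 2.** *Let $\Lambda=q$ for SARAH, and let $\Lambda=q+\lambda\min(1,qS)$ for SVRG. There is a universal $c>0$ such that, for all parameter values,*

$$\mu+\frac1S\ge64\Lambda\ \Longrightarrow\ \Theta>0,\qquad\qquad \mu+\frac1S\le c\Lambda\ \Longrightarrow\ \Theta=0 .$$

We call $\tau^*$ a *cap* if $\Theta>0$ for $\tau\le c\tau^*$ and $\Theta=0$ for $\tau\ge C\tau^*$. Solving the conditions of Theorem 2 for τ gives the following.

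**Corollary 1.** *If $\mu\le cq$, SARAH has cap $b\beta^2$. If $\lambda\ge Cq$ and $\mu\le c\lambda$, SVRG has cap*

$$\tau^*=\beta^{3/2}\sqrt{\frac{bL}{\lambda}}+\frac{b\beta^2\mu}{\lambda}.\tag{4}$$

**Remark 2.**

1. The penalty and the reciprocal duration $1/S$ are interchangeable up to constants. The term $\lambda\min(1,qS)$ is the entire difference between the two estimators.
2. By (4), a penalty below $\sqrt{\lambda q}$ changes SVRG's cap by at most a constant factor. A penalty of the smaller order $q$ already removes SARAH's cap.
3. The term $q$ comes from a mean-square instability on quadratics, shared by both estimators. The two examples specific to SVRG keep the gradient bounded away from zero with probability at least 1/2.
4. Nothing here contradicts Theorem 1 of [8], whose hypothesis forces $\mu-\lambda>4L$.

### 4.3 Choosing the Step Size

When communication is expensive, [8] recommends a large τ. Fix $b$ and $0<\mu\le c\lambda$, and let $\tau\to\infty$. By Theorem 1, SARAH can keep any fixed $\beta>\max\{3,\,1+L/(2b\mu)\}$. For SVRG we have $qS\asymp\tau/(b\beta^2)$, so Theorem 2 places the smallest admissible β at order $\sqrt{\lambda\tau/(b\mu)}$. Its step size must therefore shrink like $\tau^{-1/2}$.

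## 5 CONCLUSIONS

A penalty centered at the snapshot can replace the cap on local iterations without making the local problem convex. SARAH needs only enough penalty to offset its noise, whereas SVRG needs half of the non-convexity. We have not determined the thresholds when several devices average their models. For SVRG with $c\lambda<\mu<\lambda/2$, we prove that Θ tends to zero, but not in general that it vanishes at a finite τ.

## REFERENCES

[1] Z. Allen-Zhu. 2017. Natasha: Faster Non-Convex Stochastic Optimization via Strongly Non-Convex Parameter. In *ICML*.

[2] Z. Allen-Zhu and E. Hazan. 2016. Variance Reduction for Faster Non-Convex Optimization. In *ICML*.

[3] D. Azagra, E. Le Gruyer, and C. Mudarra. 2018. Explicit Formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ Extensions of 1-Jets in Hilbert and Superreflexive Spaces. *J. Funct. Anal.* 274.

[4] D. L. Burkholder. 1973. Distribution Function Inequalities for Martingales. *Ann. Probab.* 1.

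[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. 2018. Accelerated Methods for Nonconvex Optimization. *SIAM J. Optim.* 28.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. 2020. Lower Bounds for Finding Stationary Points I. *Math. Program.* 184.

[7] A. Damian, T. Ma, and J. D. Lee. 2021. Label Noise SGD Provably Prefers Flat Global Minimizers. In *NeurIPS*.

[8] C. T. Dinh, N. H. Tran, T. D. Nguyen, W. Bao, A. Y. Zomaya, and B. B. Zhou. 2020. Federated Learning with Proximal Stochastic Variance Reduced Gradient Algorithms. In *ICPP*.

[9] Y. Drori and O. Shamir. 2020. The Complexity of Finding Stationary Points with Stochastic Gradient Descent. In *ICML*.

[10] R. Filliger and P. Reimann. 2007. Brownian Gyrator: A Minimal Heat Engine on the Nanoscale. *Phys. Rev. Lett.* 99.

[11] R. Johnson and T. Zhang. 2013. Accelerating Stochastic Gradient Descent Using Predictive Variance Reduction. In *NIPS*.

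[12] H. J. Kushner. 1984. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

[13] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. 2020. Federated Optimization in Heterogeneous Networks. In *MLSys*.

[14] Z. Li, T. Wang, and S. Arora. 2022. What Happens after SGD Reaches Zero Loss? A Mathematical Framework. In *ICLR*.

[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient. In *ICML*.

[16] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. Stochastic Recursive Gradient Algorithm for Nonconvex Optimization. arXiv:1705.07261.

[17] Y. Peng, Z. Tang, and W. Jia. 2026. Dense Weak Hiding: Closing Complexity Gaps in Nonconvex and PL Finite-Sum Optimization under Individual Smoothness. arXiv:2609.00045.

[18] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. 2016. Stochastic Variance Reduction for Nonconvex Optimization. In *ICML*.

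[19] S. Shalev-Shwartz. 2016. SDCA without Duality, Regularization, and Individual Convexity. In *ICML*.

[20] O. Shamir and T. Zhang. 2013. Stochastic Gradient Descent for Non-smooth Optimization: Convergence Results and Optimal Averaging Schemes. In *ICML*.

[21] X.-T. Yuan and P. Li. 2022. On Convergence of FedProx: Local Dissimilarity Invariant Bounds, Non-smoothness and Beyond. arXiv:2206.05187.

[22] M. Zamani and F. Glineur. 2023. Exact Convergence Rate of the Last Iterate in Subgradient Methods. arXiv:2307.11134.

[23] D. Zhou and Q. Gu. 2019. Lower Bounds for Smooth Nonconvex Finite-Sum Optimization. In *ICML*.

## A REVIEW OF USEFUL EXISTING RESULTS

### A.1 Martingales

Write $|||\cdot|||$ for the $L^6$ norm of a random variable. For martingale differences $m_j$ in $\mathbb R^4$, the inequalities of Burkholder [4], Doob and Minkowski give

$$\Big|\Big|\Big|\max_k\Big\|\sum_{j\le k}m_j\Big\|\,\Big|\Big|\Big|^2\le C\sum_j|||m_j|||^2.\tag{5}$$

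### A.2 Smooth extension

Let $V:E\to\mathbb R$ and $G:E\to\mathbb R^d$ be given on a set $E\subset\mathbb R^d$. Suppose that, for all $w,w'\in E$,

$$V(w')\le V(w)+\tfrac12\langle G(w)+G(w'),w'-w\rangle+\tfrac M4\|w'-w\|^2-\tfrac1{4M}\|G(w')-G(w)\|^2.$$

Put $U(x)=\inf_{w\in E}\{V(w)+\langle G(w),x-w\rangle+\frac M2\|x-w\|^2\}$. By [3], the function

$$F=\operatorname{conv}\big(U+\tfrac M2\|\cdot\|^2\big)-\tfrac M2\|\cdot\|^2$$

is $M$-smooth, with $F=V$ and $\nabla F=G$ on $E$. Here conv denotes the convex envelope. The hypothesis holds with $M=5M_0$ whenever

$$\|G(w')-G(w)\|\le M_0\|w'-w\|,\qquad|V(w')-V(w)-\langle G(w),w'-w\rangle|\le M_0\|w'-w\|^2.\tag{6}$$

Since $\inf U+\frac M2\|\cdot\|^2$ is a convex minorant of $U+\frac M2\|\cdot\|^2$, we also have

$$\inf F\ge\inf_E\big(V-\|G\|^2/(2M)\big).\tag{7}$$

## B PROOF OF LEMMA 1

Condition on $w_0$, and define

$$x_t=w_t-w_0,\qquad X_t=\mathbb E\|x_t\|^2,\qquad P_t=\mathbb EF(w_t)-F(w_0),\qquad Q_t=P_t+\tfrac\mu2X_t .$$

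Thus $Q_t=\mathbb EJ(w_t)-J(w_0)$. We will use the identity $q/(2\mu_+)=1-2\omega$. The conclusion $\Theta\ge\vartheta$ follows from the descent inequality by summing over rounds.

### B.1 SARAH

Let $e_j=v_j-\nabla F(w_j)$, $d_j=w_{j+1}-w_j$ and $A_t=h^{-1}\sum_{j<t}\mathbb E\|d_j\|^2$. As in [15], $(e_j)$ is a martingale with $e_0=0$ and $\mathbb E\|e_j-e_{j-1}\|^2\le L^2\mathbb E\|d_{j-1}\|^2/b$. Hence $\mathbb E\|e_{t-1}\|^2\le qA_t$.

The function $J$ is $(L+\mu)$-smooth and $\nabla J(w_j)=-d_j/h-e_j$, so

$$J(w_{j+1})-J(w_j)\le-(1-\omega)\|d_j\|^2/h-\langle e_j,d_j\rangle .$$

The step $d_j$ is determined by the first $j$ batches. Therefore $\mathbb E\langle e_j,d_j\rangle=\mathbb E\langle e_{t-1},d_j\rangle$ for $j<t$, and these terms sum to $\mathbb E\langle e_{t-1},x_t\rangle$. By Cauchy–Schwarz,

$$P_t\le-(1-\omega)A_t-\tfrac\mu2X_t+\sqrt{qA_tX_t}.\tag{8}$$

If $\mu\ge\mu_+$, bound the root by $\frac\mu2X_t+\frac q{2\mu}A_t$ to obtain $P_t\le-\omega A_t$. If $\mu+1/S\ge16q$, bound it by $A_t/8+2qX_t$ and use $X_t\le SA_t$ to obtain $P_t\le-A_t/4$. Finally, $A_t\ge h\|\nabla F(w_0)\|^2$ for $t\ge1$, and $t'\ge1$ with probability at least 1/2. This proves a).

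### B.2 SVRG

The direction in (2) has conditional mean $\nabla J(w_t)$ and variance at most $q\|x_t\|^2/h$. For any point $y$ determined before the batch $I_t$ is drawn,

$$\mathbb E_t\|w_{t+1}-y\|^2\le\|w_t-y\|^2-2h\langle\nabla J(w_t),w_t-y\rangle+h^2\|\nabla J(w_t)\|^2+hq\|x_t\|^2,$$

$$\mathbb E_tJ(w_{t+1})\le J(w_t)-h(1-\omega)\|\nabla J(w_t)\|^2+\omega q\|x_t\|^2 .$$

Divide the first inequality by $2h$, add the second, and apply (1). With $q'=(\frac12+\omega)q\le\min(q,\mu_+)$, we get

$$\mathbb E_t\Big[J(w_{t+1})+\frac{\|w_{t+1}-y\|^2}{2h}\Big]\le J(y)+\frac{1+h(\lambda-\mu)}{2h}\|w_t-y\|^2+q'\|x_t\|^2.\tag{9}$$

We claim that

$$\sum_{t=0}^\tau P_t\le-g\sum_{t=0}^\tau X_t.\tag{10}$$

*First term of $g$.* Take $y=w_0$ in (9) and sum over $t<\tau$:

$$\sum_{t\le\tau}P_t\le-\Big(\mu-\frac\lambda2-q'\Big)\sum_{t<\tau}X_t-\Big(\frac\mu2+\frac1{2h}\Big)X_\tau .$$

This suffices because $1/h\ge\mu$.

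*Second term of $g$.* Let $\pi=2h\lambda+1/(3\tau)<1$ and $y_0=w_0$. Using independent coins, set $y_{t+1}=w_{t+1}$ with probability π, and $y_{t+1}=y_t$ otherwise. Define

$$u_t=\mathbb EJ(y_t)-J(w_0),\qquad r_t=\mathbb E\|w_{t+1}-y_t\|^2,\qquad W_t=1+\pi(\tau-1-t),$$

with $r_{-1}=0$. We have $\mathbb E\|w_t-y_t\|^2=(1-\pi)r_{t-1}$ and $(1+h\lambda)(1-\pi)\le1-\pi/2$. Hence (9) gives

$$Q_{t+1}-u_t\le\frac{(1-\pi/2)r_{t-1}-r_t}{2h}+qX_t .$$

Moreover $u_t=\pi\sum_{j<t}(Q_{j+1}-u_j)$, and $W_t$ is decreasing. Therefore

$$\sum_{t\le\tau}Q_t=\sum_{t<\tau}W_t(Q_{t+1}-u_t)\le-\frac\pi{4h}\sum_{t<\tau}W_tr_t+(1+\pi\tau)q\sum_{t\le\tau}X_t.\tag{11}$$

Let $\bar y_t$ be the mean of $y_t$ over the coins alone. Then

$$x_{t+1}=(w_{t+1}-\bar y_t)+\pi\sum_{j<t}(w_{j+1}-\bar y_j).$$

Cauchy–Schwarz and Jensen's inequality give $X_{t+1}\le(1+\pi\tau)(r_t+\pi\sum_{j<t}r_j)$, so $\sum_{t\le\tau}X_t\le(1+\pi\tau)\sum_{t<\tau}W_tr_t$. Substitute this into (11). Since $\pi/(1+\pi\tau)\ge1/(4\tau)$ and $1+\pi\tau\le2(1+\lambda S)$, we obtain (10).

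To finish, note that $\mathbb Ex_{t+1}=\mathbb Ex_t-h\mathbb E\nabla J(w_t)$ and $h\|\nabla J(w_t)-\nabla F(w_0)\|\le\|x_t\|$. Hence

$$h^2\|\nabla F(w_0)\|^2\le\big(2\sqrt{X_t}+\sqrt{X_{t+1}}\big)^2\le5(X_t+X_{t+1}).$$

The average of $X_0,\dots,X_\tau$ is thus at least $h^2\|\nabla F(w_0)\|^2/20$, and (10) proves b). ∎

## C PROOF OF THEOREM 1

The positive statements follow from Lemma 1. The negative statements follow from Lemmas 2 and 3.

### C.1 An instability shared by both estimators

**Lemma 2.** *For either estimator, $\Theta=0$ if (i) $\mu\le\mu_-$ and τ is large enough, or (ii) $\mu+1/S\le cq$.*

*Proof.* For $0<\gamma<L$, take the two samples $f_\pm(w)=\frac12(\gamma\pm(L-\gamma))w^2$ on $\mathbb R$. Put $B_t=1-h(\mu+f_{I_t}'')$. These factors are positive and i.i.d., with moments

$$m_1=1-h(\mu+\gamma),\qquad m_2=m_1^2+h^2(L-\gamma)^2/b .$$

SARAH satisfies $d_t=B_td_{t-1}$ with $d_0=-h\gamma w_0$. SVRG satisfies $x_{t+1}=B_tx_t-h\gamma w_0$. In both cases $w_t/w_0$ has the law of $1-Z_t$, where

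$$Z_t=h\gamma\sum_{j=0}^{t-1}B_1\cdots B_j .$$

Different rounds have independent multipliers. If $\mathbb EZ_{t'}^2>4$, then $\mathbb E(1-Z_{t'})^2>1$. The terms of (3) then grow geometrically, so $\Theta=0$.

(i) At $\gamma=0$ we have $m_2-1=h^2\big(L^2/b-\mu(2\beta L+\mu)\big)>0$. Fix $\gamma>0$ with $m_2>1$. Then $\mathbb EZ_{t'}^2\ge h^2\gamma^2m_2^{\tau-1}/(\tau+1)\to\infty$.

(ii) Take $\gamma=q/16$ and $k=\lceil1/(hq)\rceil$. For small $c$ we have $m_1\ge1-hq/8$, $m_2\ge1+hq/2$ and $k\le\tau/4$. For $t\ge\tau/2$, keep only the last $k$ terms of $Z_t$ and apply Jensen's inequality given $B_1,\dots,B_{t-k}$:

$$\mathbb EZ_t^2\ge m_2^{t-k}\Big(h\gamma\sum_{i<k}m_1^i\Big)^2\ge\frac{(1+hq/2)^{\tau/4}}{32^2}.$$

This exceeds 8 for small $c$, because $hq\tau\ge1/c$. Finally, $t'\ge\tau/2$ with probability at least 1/2. ∎

### C.2 A two-cycle for SVRG

**Lemma 3.** *For SVRG with $0<\mu<\lambda/2$, $\Theta\to0$ as $\tau\to\infty$.*

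*Proof.* Rescale so that $\lambda=1\le L$. Then $h<1/3$. We work in $\mathbb R^2$ and write $e=(1,0)$. We will arrange that a long round started at $\pm e$ is absorbed at $\mp e$.

**The instance.** Let $K_0$ be the segment $[-e,e]$. Let $K_j=\operatorname{conv}\{\pm e,\pm a_j\}$, where

$$a_1,\dots,a_5=(2,\tfrac12),\ (2,2),\ (1,3),\ (0,4),\ (-2,4).$$

Put $\rho_0=(1-2\mu)/8$ and $\rho_1=\dots=\rho_5=1/4$. Define $\psi_j(0)=0$ and $\psi_j'(r)=\min\{2\mu r,\,(1-2\mu)(\rho_j-r)\}_+$. The six sample losses are

$$f_j(w)=\mu\big(\operatorname{dist}(w,K_j)^2-\|w\|^2\big)+\psi_j(\|w-e\|)+\psi_j(\|w+e\|)+\tfrac12(\|w\|-12)_+^2 .$$

The first term has gradient $-2\mu\Pi_j(w)$, where $\Pi_j$ is the projection onto $K_j$. Its curvature lies in $[-2\mu,0]$. The two $\psi_j$ terms, which we call wells, have curvature in $[2\mu-1,2\mu]$. The last term has curvature in $[0,1]$. The gradients of the last three terms have disjoint supports. Hence each $f_j$ is even, coercive and 1-smooth, and Assumption 1 holds.

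We have $\nabla f_j(\pm e)=\mp2\mu e$ for every $j$. So with snapshot $e$, a batch consisting only of sample $j$ makes a gradient step on $J_j=f_j+\frac\mu2\|\cdot-e\|^2$. A general batch averages such steps. In the ball $\|w\|\le11$, outside the wells, the step for sample $j$ is

$$w\mapsto(1-h\mu)w+h\mu\big(2\Pi_j(w)+e\big).\tag{12}$$

Since $\|2\Pi_j+e\|<10$ and the wells have gradient norm below 1, this ball is invariant.

Also $\nabla J_j(-e)=0$, and $J_j$ has curvature in $[\mu,3\mu]$ within distance $(1-2\mu)\rho_j$ of $-e$. There, step $j$ contracts toward $-e$ by the factor $1-h\mu$. In particular, every batch contracts on the open ball $\mathcal U$ of radius $(1-2\mu)\rho_0$ around $-e$.

**Every point of the invariant ball can reach $\mathcal U$.** The second component of $\nabla J_0(w)$ is a positive multiple of the second coordinate of $w$. Stationary points of $J_0$ therefore lie on the first axis. By (12), the only one outside the wells is $3e$. There is none in the well at $e$, where the well contributes at most $\mu/2$ to the gradient and the other terms at least $7\mu/4$.

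Repeating sample 0 is gradient descent on $J_0$, so it has a stationary limit point. It thus either comes within $2\rho_0$ of $-e$, or comes arbitrarily close to $3e$. In the first case, repeating sample 1 leads into $\mathcal U$.

In the second case, put $p_1=3e$ and $p_{j+1}=2a_j+e$:

$$p_1,\dots,p_6=(3,0),\ (5,1),\ (5,4),\ (3,6),\ (1,8),\ (-3,8).$$

We have $\Pi_j=a_j$ on the open convex set $\{w:\langle w-a_j,a_j\pm e\rangle>0\text{ for both signs}\}$. This set contains $p_{j+1}$ because $\|a_j\|>1$. It contains $p_j$ because the smaller of the two inner products equals $\frac34,1,3,5,7$ for $j=1,\dots,5$.

By (12), repeating sample $j$ carries any point close to $p_j$ along a straight line toward $p_{j+1}$, away from the wells. We can therefore reach a point near $p_6$, whose first coordinate is below $-1$. On that half-plane $\Pi_0=-e$, and sample 0 multiplies $w+e$ by a factor in $(0,1-h\mu]$. Repeating it leads into $\mathcal U$.

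**Conclusion.** Each successful finite sequence of batches also succeeds from nearby points. By compactness, there is a fixed number of steps within which $\mathcal U$ is hit with probability bounded below, uniformly over the invariant ball. So the chain with snapshot $e$ hits $\mathcal U$ almost surely.

Now let $\|w_0-e\|\le\delta$. This changes each update map by at most $3h\delta$. By continuity, $\mathcal U$ is still hit within a fixed time with probability as close to 1 as desired, provided δ is small. For small δ the chain then remains in $\mathcal U$, because

$$\|w_{t+1}+e\|\le(1-h\mu)\|w_t+e\|+3h\delta .$$

It follows that $w_{t'}\to-e$ in probability as $w_0\to e$ and $\tau\to\infty$. By symmetry the same holds with the signs reversed.

Start at $\bar w^{(0)}=e$. By induction, $\bar w^{(s)}\to(-1)^se$ in probability for each fixed $s$. Since $\|\nabla F(\pm e)\|=2\mu$, (3) gives $\limsup_\tau\Theta\le\Delta/(4\mu^2T)$ for every $T$. ∎

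## D PROOF OF THEOREM 2

For SARAH, the positive statement is contained in Lemma 1a). For SVRG, the hypothesis makes the second term of $g$ positive when $qS\le1$. When $qS>1$, it gives $\mu\ge63q+64\lambda$, so the first term is positive.

In view of Lemma 2(ii), it remains to prove that SVRG has $\Theta=0$ when

$$\mu+1/S\le c\lambda\min(1,qS).\tag{13}$$

The instance has three parts. A coordinate $u$ slides downhill, and its distance from the snapshot creates noise in $\xi\in\mathbb C^2$. This noise pushes a third variable $z$ uphill along a curve. The curve keeps turning into new coordinates, so the penalty exerts only a small force along it, however far $z$ travels.

Let δ be a small universal constant. Unless stated otherwise, $C$ and $O(\cdot)$ do not depend on δ. We construct the losses in units in which the step size is α, the penalty is $\hat\mu$, and the duration is $\hat S=\alpha\tau$. We assume

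$$\alpha\le\delta,\qquad\hat\mu\le\delta^6,\qquad\hat S\ge\delta^{-14},\tag{14}$$

and restore the original units in Section D.5.

### D.1 The curve

Fix a smooth function $\theta\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\theta(s-j)^2=1$ for all $s$. Let $K=\delta^{-3}$. For $|\varphi|\le mK$, define $\Gamma(\varphi)\in\mathbb R^{2m+1}$ by

$$\Gamma_j(\varphi)=\int_{-\infty}^\varphi\theta(s/K-j)\,ds,\qquad|j|\le m .$$

The curve has unit speed, and its coordinates are nondecreasing and lie in $[0,2K]$. For $k=1,2,3$, the derivative $\Gamma^{(k)}(\varphi)$ has at most two nonzero entries, each $O(K^{1-k})$. Put

$$\mathcal Z=\{z=\Gamma(\varphi)+y:\ y\perp\Gamma'(\varphi),\ \|y\|_\infty\le6\},\qquad n=\frac{\Gamma'(\varphi)}{1-\langle y,\Gamma''(\varphi)\rangle}.$$

Write $\varrho(d)=\min(|d|,\sqrt{|d|})$.

**Lemma 4.** *The point $z\in\mathcal Z$ determines φ and $y$, and the following hold.*

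*a) With constants depending only on δ, we have $\varrho(\tilde\varphi-\varphi)=O(\|\tilde z-z\|)$, and both pairs $(\varphi,n)$ and $(\frac12\|y\|^2,y)$ satisfy (6) on $\mathcal Z$.*

*b) Let $z,z_0\in\mathcal Z$, $|\varphi|\le mK-1$ and $|a|\le2$. Then $z^+=z-\alpha(y+an+\hat\mu(z-z_0))$ lies in $\mathcal Z$, and $\varphi^+-\varphi=-\alpha(a+O(\delta^3))$.*

*Proof.* a) Let $d=\tilde\varphi-\varphi$. Orthogonality gives

$$\langle\Gamma'(\varphi),\tilde z-z\rangle=\langle\Gamma'(\varphi),\Gamma(\tilde\varphi)-\Gamma(\varphi)\rangle+\langle\Gamma'(\varphi)-\Gamma'(\tilde\varphi),\tilde y\rangle.\tag{15}$$

The right side is $d+O((d^2+|d|)/K)$. Hence $\|\tilde z-z\|\ge|d|/2$ when $|d|\le cK$.

When $|d|>cK$, the points $\Gamma(\tilde\varphi)$ and $\Gamma(\varphi)$ differ in $O(|d|/K)$ coordinates, and their $\ell^1$ distance is at least $|d|$. On those coordinates, $\tilde z-z$ has $\ell^1$ norm at least $|d|/2$. By Cauchy–Schwarz, $\|\tilde z-z\|^2\ge cK|d|$. This proves uniqueness and the bound on ϱ.

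For the rest of a), constants may depend on δ. We have $\|\Gamma(\tilde\varphi)-\Gamma(\varphi)\|=O(\varrho(d))$, so $y$ and $n$ are Lipschitz in $z$.

For $|d|\le1$, Taylor's formula turns the right side of (15) into $d(1-\langle y,\Gamma''(\varphi)\rangle)+O(\|\tilde z-z\|^2)$. Thus $d-\langle n,\tilde z-z\rangle=O(\|\tilde z-z\|^2)$. For $|d|>1$, each of these two terms is separately $O(\|\tilde z-z\|^2)$.

The remainder for $\frac12\|y\|^2$ equals $\frac12\|\tilde y-y\|^2-\langle y,\Gamma(\tilde\varphi)-\Gamma(\varphi)\rangle$. The last inner product is $O(\varrho(d)^2)$, because $y\perp\Gamma'(\varphi)$ and $\|y\|_\infty\le6$.

b) The vector $v=an+\hat\mu(z-z_0)$ satisfies $\|v\|_\infty\le3$ and $\langle v,\Gamma'(\varphi)\rangle=a+O(\delta^3)$. Consider the function

$$d\mapsto\langle z^+-\Gamma(\varphi+d),\Gamma'(\varphi+d)\rangle .$$

It equals $-\alpha\langle v,\Gamma'(\varphi)\rangle$ at 0 and has derivative $-1+O(1/K)$ on $[-1,1]$. So it has a root $d=-\alpha(a+O(\delta^3))$, with $|d|\le3\alpha$. At this root, $\|z^+-\Gamma(\varphi+d)\|_\infty\le6(1-\alpha)+3\alpha+3\alpha=6$. ∎

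### D.2 The losses

Identify $\mathbb C$ with $\mathbb R^2$, and let $\psi(v)=v/\sqrt{1+|v|^2}$. Set

$$H=\alpha\sum_{k<\tau}(1-\alpha\hat\mu)^k\ge\frac1{\hat\mu+1/\hat S}\ge1,\qquad\nu=\frac1{\delta^6\hat SH},\qquad\varepsilon=\frac1{H\sqrt\nu},\qquad\kappa=\sqrt{\frac{b\nu}{\alpha}}.$$

For $w=(z,u,\xi_1,\xi_2)\in\mathcal Z\times\mathbb R\times\mathbb C^2$, define the height $\ell=\delta^3\varphi-\varepsilon u$ and

$$V=\ell+\tfrac12\|y\|^2+\tfrac12|\xi_1|^2+|\xi_2|^2+\operatorname{Re}\big(e^{-i\varphi}\psi(\delta\xi_1+\delta\xi_2)\big).$$

Let $G$ consist of the ordinary partial derivatives of $V$ in $(u,\xi)$, together with the $z$-component

$$y+an,\qquad\text{where } a=\delta^3+\operatorname{Im}\big(e^{-i\varphi}\psi(\delta\xi_1+\delta\xi_2)\big).$$

As a function of $(\varphi,\xi)$, the last term of $V$ has bounded first and second derivatives. Its gradient therefore varies by $O(\varrho(d)+\|\tilde\xi-\xi\|)$, and its Taylor remainder is $O(\varrho(d)^2+\|\tilde\xi-\xi\|^2)$. By Lemma 4a), $(V,G)$ satisfies (6) with some $M_0\ge4$ that depends only on δ.

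For $B>0$, let $F$ be the extension in Section A.2 from the subset $\{\ell\ge-B\}$. It is $M$-smooth with $M=5M_0$. On that subset,

$$V\ge-B-1+\tfrac12(\|y\|^2+\|\xi\|^2),\qquad\|G\|^2\le8(\|y\|^2+\|\xi\|^2)+36+\varepsilon^2 .$$

We start at $(\Gamma(0),0,0,0)$, where $V=0$. Then (7) gives

$$\Delta\le B+2+\varepsilon^2.\tag{16}$$

With $\iota_1=1$ and $\iota_2=-i$, the four sample losses are

$$f_\sigma=F-\kappa u\operatorname{Re}\sum_{j=1}^2\overline{\iota_j\sigma}\,\xi_j,\qquad\sigma\in\{\pm1,\pm i\}.$$

Their average is $F$, and each is $(M+\sqrt2\kappa)$-smooth.

Fix $T$, and take $m$ with $mK\ge3\hat ST+1$. We study the process obtained by using $G$ in place of $\nabla F$. By Lemma 4b), it is well defined for $T$ rounds. It coincides with the algorithm as long as $\ell\ge-B$.

Within a round with snapshot $(z_0,u_0,\xi^0)$, put $p=\sqrt\nu\,(u-u_0)$. Let ζ be $\sqrt b$ times the batch mean of σ. Then $\mathbb E\zeta=\mathbb E\zeta^2=0$, $\mathbb E|\zeta|^2=1$, and $|||\zeta|||\le C$ by (5). Writing $D\psi$ for the Jacobian at $\delta\xi_1+\delta\xi_2$, one step reads

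$$\xi_j^+=\xi_j-\alpha\big(j\xi_j+\delta D\psi^{\top}e^{i\varphi}+\hat\mu(\xi_j-\xi_j^0)\big)+\sqrt\alpha\,p\,\iota_j\zeta,\tag{17}$$

$$p^+=(1-\alpha\hat\mu)p+\frac\alpha H+\sqrt\alpha\,\nu\operatorname{Re}\sum_j\overline{\iota_j\zeta}\,(\xi_j-\xi_j^0).\tag{18}$$

### D.3 Moments

Condition on the snapshot, and write $\xi^t,p_t$ for the values after $t$ steps. By (18), $\bar p_t=\mathbb Ep_t$ is increasing and concave in $t$, with $\bar p_0=0$ and $\bar p_\tau=1$. Hence $t/\tau\le\bar p_t\le1$.

Let $N_\xi=\max_t|||\xi^t|||$ and $N_p=\max_t|||p_t|||$. Unrolling (17) and applying (5) gives

$$|||\xi^t|||\le(e^{-\alpha t}+C\delta)\|\xi^0\|+C(1+N_p).$$

By summation by parts, $\max_t|p_t-\bar p_t|$ is at most twice the largest absolute partial sum of the noise terms in (18). Since $\nu\sqrt{\hat S}\le\delta$, (5) gives

$$\big|\big|\big|\max_t|p_t-\bar p_t|\,\big|\big|\big|\le C\delta(N_\xi+\|\xi^0\|).$$

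For small δ, these two inequalities imply $N_\xi\le C(1+\|\xi^0\|)$. Substituting back,

$$\big|\big|\big|\max_t|p_t|\,\big|\big|\big|\le C(1+\delta\|\xi^0\|),\qquad|||\xi^t|||\le C+(e^{-\alpha t}+C\delta)\|\xi^0\|.\tag{19}$$

Because $\mathbb Ee^{-\alpha t'}\le C/\hat S$, the next snapshot satisfies

$$\mathbb E\|\xi^{t'}\|^k\le C+\tfrac12\|\xi^0\|^k,\qquad k=3,6.\tag{20}$$

### D.4 The uphill drift

Let $\chi_j=e^{-i\varphi}\xi_j$ and $R=1+\|\xi\|+\|\xi^0\|+|p|$. We use the bounds

$$|\psi(v)-v|\le\min(|v|^2,|v|^3),\qquad\|D\psi(v)-I\|\le C|v| .$$

By Lemma 4b), the increment $d=\varphi^+-\varphi$ does not depend on the current batch. It satisfies $|d|\le C\alpha\min(1,\delta R)$ and

$$d=-\alpha\delta\operatorname{Im}(\chi_1+\chi_2)+\alpha\,O\big(\min(\delta^2R^2,\delta^3R^3)\big).\tag{21}$$

Equation (17) becomes

$$\chi_j^+=e^{-id}\big[(1-j\alpha)\chi_j-\alpha\delta+\alpha O(\delta^2R)\big]+\sqrt\alpha\,p\,\iota_j\zeta',\qquad\zeta'=e^{-i\varphi^+}\zeta,\tag{22}$$

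where the bracket does not depend on the batch either.

Write $\mathcal D$ for the conditional expected increment in one step. Expand $e^{-id}$ in (22), and use (21) and $\alpha\le\delta$. The term $-\alpha\delta$ is real, so

$$\mathcal D\operatorname{Im}\chi_l=-l\alpha\operatorname{Im}\chi_l+\alpha\delta\operatorname{Im}(\chi_1+\chi_2)\operatorname{Re}\chi_l+\alpha O(\delta^2R^3).\tag{23}$$

The non-random part of (22) differs from $(1-j\alpha)\chi_j$ by $\alpha O(\min(R,\delta R^2))$. Also $\mathbb E[\operatorname{Im}(\iota_j\zeta')\operatorname{Re}(\iota_l\zeta')]=\frac12\operatorname{Im}(\iota_j\bar\iota_l)$. Hence

$$\mathcal D(\operatorname{Im}\chi_j\operatorname{Re}\chi_l)=-(j+l)\alpha\operatorname{Im}\chi_j\operatorname{Re}\chi_l+\tfrac12\alpha p^2\operatorname{Im}(\iota_j\bar\iota_l)+\alpha O(\delta R^3).\tag{24}$$

Define the corrected position

$$\Phi=\varphi-\delta\sum_{l=1}^2\frac{\operatorname{Im}\chi_l}{l}-\delta^2\sum_{j,l=1}^2\frac{\operatorname{Im}\chi_j\operatorname{Re}\chi_l}{l(j+l)} .$$

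In $\mathcal D\Phi$, the terms of (21), (23) and (24) that are linear or quadratic in χ cancel. Since $\sum_{j,l}\operatorname{Im}(\iota_j\bar\iota_l)/(l(j+l))=\frac16-\frac13$, what remains is

$$\mathcal D\Phi=\frac{\alpha\delta^2p^2}{12}+\alpha O(\delta^3R^3).\tag{25}$$

Sum (25) over $t<t'$. We have $\mathbb Ep_t^2\ge(t/\tau)^2$ and $|\Phi-\varphi|\le C\delta(1+\|\xi\|^2)$. Together with (14) and (19), this gives

$$\mathbb E(\varphi_{t'}-\varphi_0)\ge\delta^2\hat S\big(c-C\delta(1+\|\xi^0\|^3)\big).$$

The height lost through $u$ is $\varepsilon(u_{t'}-u_0)=\delta^6\hat Sp_{t'}$, whose mean is at most $\delta^6\hat S$. Thus, for a universal $C_1$,

$$\mathbb E(\ell_{t'}-\ell_0)\ge\delta^5\hat S\big(c-C_1\delta(1+\|\xi^0\|^3)\big).\tag{26}$$

### D.5 Completing the proof

Let $\ell^{(s)},\xi^{(s)}$ denote the values at the $s$-th snapshot. Fix δ small enough. By (20) and (26),

$$Y_s=\ell^{(s)}-2C_1\delta^6\hat S\,\|\xi^{(s)}\|^3$$

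is a submartingale with $Y_0=0$.

By (20), $\sup_s\mathbb E\|\xi^{(s)}\|^6\le C$. Within a round, $|\ell_t-\ell_0|\le3\delta^3\hat S+\delta^6\hat S\max_t|p_t|$. By (19), both the increments of $Y$ and the largest excursion of ℓ in each round have second moments bounded independently of $s$, $m$ and $T$.

Now $\ell^{(s)}\ge Y_s$, and $Y_s$ dominates its martingale part. Apply Doob's inequality to that martingale, and Chebyshev's inequality with a union bound to the excursions. We obtain a constant $A$, independent of $T$, such that with probability at least 1/2,

$$\ell\ge-A\sqrt T\quad\text{at every iterate of the first }T\text{ rounds}.$$

Choose $B=A\sqrt T$. On this event the process coincides with the algorithm, and $\partial_uF=-\varepsilon$ at every iterate. Hence

$$\sum_{s<T}\mathbb E\|\nabla F(\bar w^{(s)})\|^2\ge\frac{\varepsilon^2T}2,\qquad\Delta\le A\sqrt T+2+\varepsilon^2.\tag{27}$$

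It remains to restore the units. Multiply all losses by $\lambda_0=\lambda/\max(2M,1/\delta)$. The algorithm with parameters $h,\mu$ then produces the process above with $\alpha=h\lambda_0$, $\hat\mu=\mu/\lambda_0$ and $\hat S=\lambda_0S$. For small enough $c$, condition (13) implies (14). It also implies

$$\nu\le\frac{\mu+1/S}{\delta^6\lambda_0^2S}\le\frac q{8\lambda_0},$$

which gives $\sqrt2\kappa\lambda_0\le L/2$. The scaled average loss is therefore $(\lambda/2)$-smooth, and each scaled sample is $L$-smooth. So Assumption 1 holds.

Since $\varepsilon$, $A$ and $\lambda_0$ do not depend on $T$, letting $T\to\infty$ in (3) and (27) gives $\Theta=0$. ∎
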